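# Rates of convergence of variational approximation and Gibbs sampling for linear mixed models with unknown variance components

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mixed models are commonly fitted by variational approximation or by Gibbs sampling. Tan and Nott (2014) proved that the two algorithms converge at the same rate when the target is Gaussian, which in a mixed model requires the variance components to be known. We remove this requirement. The rate of the two-block Gibbs sampler is shown to be the larger of two numbers: the rate of the variational algorithm at its optimum, and an explicit measure of how slowly that algorithm progresses away from the optimum. The error is at most $C\nu^{-1/6}$, where $\nu$ is the smallest conditional shape parameter of a variance component. The constant does not depend on the design, the data or the hyperparameters, and the Gaussian theorem is recovered exactly. We also extend the result for sequential updates of several blocks. An example with unbalanced data shows that either of the two numbers can determine the large-sample rate.

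## 1 Introduction

Linear mixed models (LMMs) are widely used for grouped data, and their conditionally conjugate structure suits both variational approximation and Gibbs sampling. Building on Sahu and Roberts (1999), Tan and Nott (2014) showed that for a Gaussian target the variational algorithm has the same rate of convergence as the corresponding Gibbs sampler. They cautioned that this theory might not carry over to LMMs with unknown variance components. This article gives three results for that case. First, we express the rate of the two-block Gibbs sampler in terms of the variational algorithm, with a finite-sample error bound that is uniform over designs, data and hyperparameters. The random effects may be nested or crossed, the model may be misspecified and the posterior may be multimodal. Second, we give a condition under which the rates agree when location parameters are updated in several blocks. Third, we find a necessary and sufficient condition for agreement in large samples for a model with two unknown variances.

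Rates of Gibbs samplers for Gaussian targets were obtained by Amit (1996) and Roberts and Sahu (1997). Beyond the Gaussian case, Bhattacharya *et al.* (2023) and Caprio *et al.* (2026) gave contraction conditions for the variational algorithm, and Arnese and Lacker (2024) studied log-concave targets. For random scans under strong log-concavity, Lavenant and Zanella (2024), Ascolani *et al.* (2024) and Power (2026) obtained bounds for the two algorithms that are governed by the same constant. These results are upper bounds and do not identify the two rates for a given non-Gaussian target. The posterior of an LMM with unknown variances is also not log-concave in general.

For Gibbs samplers with unknown variances, Román and Hobert (2012) gave conditions for geometric ergodicity. Qin and Hobert (2022) and Jin and Hobert (2022) showed that the rate tends to zero when group sizes grow quickly enough. Davis and Hobert (2021) studied numerically whether the spectral gap stays positive when group sizes do not grow. Yang and Rosenthal (2023) and Ascolani and Zanella (2024) proved that mixing times from suitable starting distributions remain bounded. The latter authors use a Gaussian limit of the posterior and point out that such a limit does not control the spectral gap. Our formula identifies what the Gaussian limit leaves out.

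Our proof borrows localization by a partition of unity and harmonic approximation from semiclassical analysis (Simon, 1983). Here the approximation has to be made uniformly over the parameter space, and not only at stationary points. The slow movement of EM and Gibbs algorithms near a zero variance, which our example quantifies, is well known in practice (Gelman *et al.*, 2008).

Section 2 specifies the models and Section 3 the variational algorithm. Section 4 treats two blocks and Section 5 finer factorizations. The example is in Section 6, and Section 7 discusses the scope of the results.

## 2 Linear mixed models

Consider
$$y=X\beta+\sum_{k=1}^{K-1}Z_ka_k+\epsilon, \tag{1}$$
where $a_k\sim N(0,\tau_kI_{n_k})$ and $\epsilon\sim N(0,\tau_KI_{n_K})$ independently. The prior for $\beta$ is normal or flat, and $\tau_k\sim IG(\alpha_k,\lambda_k)$ independently. Write $t_k=\log\tau_k$.

We work with a class of targets containing both the posterior of (1) and all Gaussian targets. Let $\theta=(\eta,t)\in\mathbb R^p\times\mathbb R^K$ be the parameters, let $d=p+K$, and let $u$ be missing data of any finite dimension. Suppose
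$$\pi(\theta,u)\propto\exp\Big\{-Q(\eta,u)-\sum_{k=1}^K\big(\nu_kt_k+e^{-t_k}S_k(u)\big)\Big\},\qquad S_k(u)=\lambda_k+\tfrac12|s_k(u)|^2. \tag{2}$$
Here $\nu_k,\lambda_k>0$, the maps $s_k$ are affine, and $Q$ is a convex quadratic polynomial whose Hessian $H$ in $\eta$ is positive definite. The only further assumption is that $\pi$ is proper. Put $\nu=\min_k\nu_k$, with $\nu=\infty$ if $K=0$.

The posterior of (1) has this form with $p=0$, $u=(\beta,a_1,\dots,a_{K-1})$ and $\nu_k=\alpha_k+n_k/2$. If the error variance is known, we may instead take $\eta=\beta$ and let $u$ contain only the random effects. The case $K=0$ is the setting of Tan and Nott (2014).

## 3 Variational approximation

We use the standardized parameter $x=(H^{1/2}\eta,\sqrt{\nu_1}t_1,\dots,\sqrt{\nu_K}t_K)$. For a variance coordinate $j$, let $\nu_j,t_j,S_j$ denote the corresponding quantities in (2) and put $\kappa_j=\nu_j^{-1/2}$. For a location coordinate put $\kappa_j=0$. Let $\kappa=\nu^{-1/2}$.

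Completing the square gives $Q=\frac12|H^{1/2}\eta-T_0(u)|^2+Q_0(u)$, with $T_0$ affine and $Q_0$ convex quadratic. Let $T(u)$ have location part $T_0(u)$ and variance coordinates $\sqrt{\nu_j}\log(S_j(u)/\nu_j)$. Under $\pi$, the vector $x-T(u)$ is independent of $u$ and has a product density $g$. Its location factors are standard normal and its variance factors are
$$g_j(z)=\frac{\nu_j^{\nu_j-1/2}}{\Gamma(\nu_j)}\exp\{-z/\kappa_j-\nu_je^{-\kappa_jz}\}.$$
The marginal density $\pi(x)=E\,g(x-T)$ is continuous and vanishes at infinity. Hence $L(x)=\log\pi(x)$ has a global maximizer. Fix one and call it $\hat x$.

The complete data score $W=\nabla_x\log\pi(x,u)$ has location coordinates $T_j-x_j$ and variance coordinates $\kappa_j(e^{-t_j}S_j-\nu_j)$. Define
$$\delta(x)=E(W\mid x),\qquad B(x)=\operatorname{cov}(W\mid x),\qquad m_j(x)=1+\kappa_j\delta_j(x)>0.$$
The law of $u$ given $x$ is normal, so we may differentiate under the integral. Since $\partial_lW_j=-1_{\{j=l\}}(1+\kappa_jW_j)$,
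$$\nabla L=\delta,\qquad \nabla^2L=B-\operatorname{diag}(m). \tag{3}$$

The variational algorithm maximizes the lower bound on the log marginal likelihood over densities $q(x)q(u)$, one factor at a time (see Ormerod and Wand, 2010). The optimal first factor is always a translate $g(\cdot-x)$. Under this density, the means of $\eta$ and $e^{-t_k}$ equal their values at the point $x$. The optimal second factor is therefore $\pi(u\mid x)$, and the resulting lower bound is $L(x)$ plus a constant. Thus $\hat x$ gives an optimal factorized approximation.

The next update of the first factor replaces $x$ by $M(x)$. It raises the lower bound by $\Delta(x)=\mathrm{KL}\{g(\cdot-x)\,\|\,g(\cdot-M(x))\}$. Explicitly,
$$M_j(x)=x_j+\kappa_j^{-1}\log m_j,\qquad \Delta(x)=\sum_{j=1}^d\kappa_j^{-2}(m_j-1-\log m_j). \tag{4}$$
When $\kappa_j=0$, these terms are read as $x_j+\delta_j$ and $\delta_j^2/2$.

By (3), the Jacobian of $M$ is $\operatorname{diag}(m)^{-1}B$, whose eigenvalues are real and nonnegative. At $\hat x$ it equals $B(\hat x)\preceq I$. As in Tan and Nott (2014), the rate of the variational algorithm is the spectral radius at this fixed point,
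$$\rho_V=\lambda_{\max}\{B(\hat x)\}.$$
Let $D(x)$ be the product of those eigenvalues of the Jacobian at $x$ that exceed one, with $D(x)=1$ if there are none. Define
$$F(x)=\frac{e^{-\Delta(x)/2}}{D(x)},\qquad \rho_F(R)=\sup_{|x-\hat x|\ge R}F(x).$$
So $F(x)$ is close to one when the algorithm gains little at $x$ and does not push nearby points apart. The supremum is not restricted to fixed points.

## 4 Rate of convergence with two blocks

The corresponding Gibbs sampler alternates draws from $\pi(u\mid x)$ and $\pi(x\mid u)$. Its $x$-chain has a positive self-adjoint Markov operator (Liu *et al.*, 1994). Its rate $\rho_G$ is the norm of this operator on the mean-zero functions in $L^2(\pi)$, that is, one minus the spectral gap.

**Theorem 1.** *There is a constant $C$, depending only on $d$, such that for every proper target (2) and every finite $R$ with $1\le R\le\nu^{1/6}$,*
$$\big|\rho_G-\max\{\rho_V,\rho_F(R)\}\big|\le C/R. \tag{5}$$

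For model (1), the choice $R=\nu^{1/6}$ gives an error of $C\nu^{-1/6}$, with $C$ depending only on the number of variance components. In particular, $\rho_V\le\rho_G+C\nu^{-1/6}$ for every data set. When $K=0$, $L$ is a strictly concave quadratic, so $\rho_F(R)\to0$ as $R\to\infty$. Then (5) gives $\rho_G=\rho_V$, the two-block result of Tan and Nott (2014).

The rest of this section proves Theorem 1. Constants $C$, and those in $O(\cdot)$, depend only on $d$. All three rates lie in $[0,1]$, so we may assume that $R$ exceeds a large constant depending on $d$. Note that $\kappa\le R^{-3}$. We write $\phi_\Sigma$ for the $N(0,\Sigma)$ density and $b^+=\max(1,b)$. We repeatedly use
$$|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|),\qquad z,z'\in\mathbb C. \tag{6}$$

### 4.1 Moments of the score

Put $\bar m=1+\kappa|\delta|$. We first show that for all $x$ and $v\in\mathbb R^d$,
$$B\preceq2\operatorname{diag}(m),\qquad \|\partial_lB\|\le C\kappa\bar m,\qquad \big|E(e^{iv^TW}\mid x)-e^{iv^T\delta-v^TBv/2}\big|\le\kappa\bar m|v|^3. \tag{7}$$

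Stack $\xi_0=T_0(u)-H^{1/2}\eta$ and the vectors $\xi_k=e^{-t_k/2}s_k(u)$ into a vector $\xi$, which is affine in $u$. Given $x$, the density of $u$ is proportional to $\exp\{-|\xi|^2/2-Q_0(u)\}$. As $Q_0$ is convex, $\xi$ is normal with covariance at most $I$.

Up to a constant, $v^TW=v_0^T\xi_0+\sum_kv_k\kappa_k|\xi_k|^2/2$, where $v_0$ is the location part of $v$. The Gaussian Poincaré inequality gives
$$v^TBv\le|v_0|^2+\sum_kv_k^2\kappa_k^2E(|\xi_k|^2\mid x)\le2\sum_jm_jv_j^2,$$
which is the first bound.

Diagonalizing the quadratic form, we can write
$$v^T(W-\delta)=\sum_r\{l_rN_r+c_r(N_r^2-1)/2\},$$
with independent standard normal $N_r$, $|c_r|\le\kappa|v|$ and $\sum_r(l_r^2+c_r^2/2)=v^TBv$. The third derivative of its cumulant generating function at $z$ is
$$\sum_r\{c_r^3(1-zc_r)^{-3}+3l_r^2c_r(1-zc_r)^{-4}\}.$$
For imaginary $z$ this has modulus at most $3\kappa|v|\,v^TBv\le6\kappa\bar m|v|^3$. Taylor's theorem and (6) give the third bound.

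Taking $z=0$ and polarizing shows that all third central moments of $W$ are $O(\kappa\bar m)$. Now $\partial_lB_{jk}$ is such a moment minus $\kappa_l(1_{\{j=l\}}+1_{\{k=l\}})B_{jk}$, which gives the second bound.

Call a point $x_0$ *slow* if $|\delta(x_0)|\le R$. For a slow point, let $U(x_0)$ be the cube centred at $x_0$ with half-side $10dR$. Put $B_0=B(x_0)$, with eigenvalues $b_1,\dots,b_d\in[0,3]$, and
$$w(x)=\delta(x_0)-(I-B_0)(x-x_0).$$
By (3) and (7), $\|\nabla\delta\|\le\bar m$, so $\log\bar m$ is $\kappa$-Lipschitz. Hence $\bar m\le2$ on $U(x_0)$. On this cube we obtain successively
$$|\delta|\le CR,\qquad m_j=1+O(R^{-2}),\qquad B=B_0+O(R^{-2}),\qquad \delta=w+O(R^{-1}). \tag{8}$$
Also $\Delta=\frac12|\delta|^2\{1+O(R^{-2})\}$ there, so
$$F(x)=\frac{e^{-|w(x)|^2/4}}{\prod_ib_i^+}+O(R^{-1}),\qquad x\in U(x_0). \tag{9}$$

If $x$ is not slow, some $|\delta_j|$ exceeds $R/\sqrt d$. The $j$th summand in (4) is convex in $\delta_j$, vanishes at zero and is at least $R^2/(4d)$ at $\pm R/\sqrt d$. Therefore $F(x)=O(R^{-1})$ at such points.

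### 4.2 The Gibbs kernel

Multiplication by $\sqrt\pi$ turns the Markov operator into the operator $P$ on $L^2(\mathbb R^d)$ with kernel
$$P(x,x')=\{\pi(x)\pi(x')\}^{-1/2}\int\frac{\pi(x,u)\pi(x',u)}{\pi(u)}\,du.$$
We have $0\preceq P\preceq I$ and $P\sqrt\pi=\sqrt\pi$. By the min–max principle, an upper bound for $\langle f,Pf\rangle/\|f\|^2$ on a subspace of codimension at most one is an upper bound for $\rho_G$. A lower bound on a two-dimensional subspace is a lower bound for $\rho_G$.

Write $h=x'-x$ and $z=(x+x')/2$, and define
$$\bar x_j=z_j-\kappa_j^{-1}\log\cosh(\kappa_jh_j/2),\qquad \omega(h)=\prod_j\cosh(\kappa_jh_j/2)^{-1/\kappa_j^2}.$$
When $\kappa_j=0$, we take $\bar x_j=z_j$ and the factor $e^{-h_j^2/8}$. The point $\bar x$ averages the two values of $\eta$ and of each $e^{-t_k}$, so $\bar x_j$ lies between $x_j$ and $x_j'$. Substitution in (2) gives
$$\{\pi(x,u)\pi(x',u)\}^{1/2}=\omega(h)\,\pi(\bar x,u).$$
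This yields the exact factorization
$$P(x,x')=\Omega(x,x')\,P(\bar x,\bar x),\qquad \Omega(x,x')=\omega(h)^2e^{L(\bar x)-L(x)/2-L(x')/2}. \tag{10}$$
The same identity shows that $\Omega=\omega\int\{\pi(u\mid x)\pi(u\mid x')\}^{1/2}du\le\omega$. The function $s^{-2}\log\cosh s$ decreases in $|s|$, so each factor of $\omega$ is at most $\cosh(h_j/4)^{-4}$. Thus $\Omega\le Ce^{-|h|}$.

It remains to evaluate the diagonal $P(x,x)=E\{g(x-T)\mid x\}$. We have $g(x-T)=\gamma(W)$, where $\gamma$ is a product density. Its location factors are standard normal, and its variance factors are the densities of $\kappa_j(G_j-\nu_j)$ with $G_j\sim\mathrm{Gamma}(\nu_j+1,1)$.

A variance factor has characteristic function $e^{-iv/\kappa_j}(1-i\kappa_jv)^{-\nu_j-1}$. Its logarithm is $-v^2/2+O\{\kappa(|v|+|v|^3)\}$. Its modulus, like $e^{-v^2/2}$, is at most $(1+v^2/8)^{-4}$. By (6) and Fourier inversion, $\sup|\gamma-\phi_I|\le C\kappa$. Applying Fourier inversion to $E\{\phi_I(W)\mid x\}$ and using (7) gives
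$$P(x,x)=\phi_{I+B(x)}(\delta(x))+O(\kappa\bar m). \tag{11}$$

If $x$ is not slow, Chebyshev's inequality gives $\Pr(|W|\le R/2\mid x)\le8d\bar m/|\delta|^2=O(R^{-2})$, and so $P(x,x)=O(R^{-1})$. Using (11) at slow points, we conclude that for all $x,x'$,
$$P(x,x')\le Ce^{-|h|}\big(e^{-|\delta(\bar x)|^2/8}+R^{-1}\big). \tag{12}$$

Now let $x_0$ be slow and $x,x'\in U(x_0)$. Then $\bar x-z=O(\kappa|h|^2)=O(R^{-1})$. By (3) and (8), the following hold with error $O(R^{-2}|h|^2)$:
$$2\log\omega\approx-|h|^2/4,\qquad L(\bar x)\approx L(z),\qquad L(z)-\tfrac12L(x)-\tfrac12L(x')\approx h^T(I-B_0)h/8.$$
Thus $\log\Omega=-h^T(I+B_0)h/8+O(R^{-2}|h|^2)$. Define
$$P_0(x,x')=\phi_{I+B_0}(w(z))\exp\{-h^T(I+B_0)h/8\}.$$
By (6), (8), (10) and (11), $|P-P_0|\le CR^{-1}e^{-|h|/2}$ on $U(x_0)^2$. Young's inequality then gives
$$|\langle f,(P-P_0)f'\rangle|\le CR^{-1}\|f\|\|f'\|\quad\text{for }f,f'\text{ supported in }U(x_0). \tag{13}$$

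### 4.3 The approximating kernel

Take coordinates $y$ with origin $x_0$ in an orthonormal eigenbasis of $B_0$. Then $P_0$ is a tensor product of one-dimensional kernels
$$P_b(y,y')=\phi_{1+b}(w(z))\,e^{-(1+b)h^2/8},\qquad w(z)=w(0)-(1-b)z,\quad 0\le b\le3,$$
where now $z=(y+y')/2$ and $h=y'-y$. We need three properties of these kernels.

*(i) Norm.* If $b<1$, move the origin to the zero of $w$. Then $P_b$ is the symmetrized kernel of the reversible autoregression $y'\sim N(by,1+b)$. By Mehler's formula its eigenvalues are $1,b,b^2,\dots$. If $b>1$, the same translation and a rescaling by $\sqrt b$ show that $P_b$ is unitarily equivalent to $b^{-1}P_{1/b}$. If $b=1$, it is $e^{-w(0)^2/4}$ times convolution with $\phi_2$. In every case $0\preceq P_b\preceq I/b^+$.

*(ii) A pointwise bound.* Since $2f(y)f(y')\le f(y)^2+f(y')^2$, the operator $P_b$ is bounded above by multiplication by
$$\int P_b(y,y')\,dy'=\Big(\frac2{1+b^2}\Big)^{1/2}\exp\Big\{-\frac{(1+b)w(y)^2}{4(1+b^2)}\Big\}.$$
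With $w=w(y)$ held fixed, this expression equals $e^{-w^2/4}$ at $b=1$, and its derivative in $b$ is $O\{(1+w^2)e^{-w^2/10}\}$ on $[0,3]$. Wherever $|w(y)|\ge|1-b|R$, it is therefore at most $e^{-w(y)^2/4}/b^++C/R$.

*(iii) Test functions.* Put $\sigma^{-2}=|1-b|+R^{-1}$ and $f=\phi_{\sigma^2}^{1/2}$. Then $f(y)f(y')=\phi_{\sigma^2}(z)e^{-h^2/(8\sigma^2)}$. Integrating over $z$ and $h$ gives
$$\langle f,P_bf\rangle=\frac{2e^{-w(0)^2/(2v)}}{\{v(1+b+\sigma^{-2})\}^{1/2}},\qquad v=1+b+(1-b)^2\sigma^2.$$
Both $v$ and $1+b+\sigma^{-2}$ are within $R^{-1}$ of $2b^+$. Hence
$$\langle f,P_bf\rangle\ge e^{-w(0)^2/4}/b^+-C/R. \tag{14}$$
If $w(0)=0$ and $b\le1$, let $\tilde f(y)=yf(y)/\sigma$. This is a unit vector, orthogonal to $f$ and $P_bf$ by parity. Using $yy'=z^2-h^2/4$,
$$\frac{\langle\tilde f,P_b\tilde f\rangle}{\langle f,P_bf\rangle}=\frac{1+b}{v}-\frac{\sigma^{-2}}{1+b+\sigma^{-2}}\ge b-\frac1{2R}. \tag{15}$$

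### 4.4 The upper bound

Choose a Lipschitz function $\chi\ge0$, supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}\chi(s-n)^2=1$. For $n\in\mathbb Z^d$ put $\chi_n(x)=\prod_j\chi(x_j/R-n_j)$, which is supported in a cube of half-side $R$. Replace all the $\chi_n$ whose cubes come within distance $(5d+1)R$ of $\hat x$ by one function $\chi_*$, the square root of the sum of their squares.

The resulting family satisfies $\sum\chi_n^2=1$ and $\sum\{\chi_n(x)-\chi_n(x')\}^2\le C|h|^2/R^2$. By (12),
$$\langle f,Pf\rangle-\sum_n\langle\chi_nf,P\chi_nf\rangle=\frac12\iint P(x,x')f(x)f(x')\sum_n\{\chi_n(x)-\chi_n(x')\}^2dx\,dx'=O(R^{-2})\|f\|^2. \tag{16}$$

The function $\chi_*$ is supported in $U(\hat x)$. At $x_0=\hat x$, property (i) gives $P_0\preceq\rho_VI+\psi\otimes\psi$, where $\psi$ is the top unit eigenfunction if $\rho_V<1$ and $\psi=0$ otherwise. If $f\perp\chi_*\psi$, then (13) gives
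$$\langle\chi_*f,P\chi_*f\rangle\le(\rho_V+C/R)\|\chi_*f\|^2.$$

For each remaining cube we claim that
$$\langle\chi_nf,P\chi_nf\rangle\le\{\rho_F(R)+C/R\}\|\chi_nf\|^2. \tag{17}$$
If the cube has no slow point, this follows from (12). Otherwise choose a slow point $x_0$ in it and use the coordinates of Section 4.3, so that $|y|\le2\sqrt dR$ on the cube.

Let $\mathcal N$ be the set of $i$ such that $b_i\ne1$ and the zero $y_i^*$ of $w_i$ satisfies $|y_i^*|\le(2\sqrt d+1)R$. For $i\notin\mathcal N$ we have $|w_i(y_i)|\ge|1-b_i|R$ throughout the cube. Apply (i) for $i\in\mathcal N$ and (ii) for the other indices. Tensor products preserve inequalities between positive operators. Hence $P_0$ is bounded above by multiplication by a function which, on the cube, is at most
$$\frac{e^{-|w(y^\circ)|^2/4}}{\prod_ib_i^+}+\frac CR.$$
Here $y^\circ$ is obtained from $y$ by replacing $y_i$ with $y_i^*$ for $i\in\mathcal N$.

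We have $|y^\circ|\le3dR$ and $|y^\circ-y|\le5dR$. So $y^\circ$ lies in $U(x_0)$ and is at distance at least $R$ from $\hat x$. Now (9) and (13) prove (17).

Summing in (16) and applying the min–max principle gives $\rho_G\le\max\{\rho_V,\rho_F(R)\}+C/R$.

### 4.5 The lower bound

At a slow point $x_0$, take the product of the functions $f$ in (iii), restrict it to the ball of radius $R/3$ about $x_0$, and normalize it. Call the result $f_{x_0}$. Since $\sigma^2\le R$, this changes the product by $O(R^{-1})$ in $L^2$. By (9), (13) and (14),
$$\langle f_{x_0},Pf_{x_0}\rangle\ge F(x_0)-C/R.$$
Note that $F(\hat x)=1$.

Construct a second function at $\hat x$ in the same way, using $\tilde f$ in a coordinate with $b_i=\rho_V$. It is orthogonal to $f_{\hat x}$. By (13) and (15), its quadratic form is at least $\rho_V-C/R$, and its cross term with $f_{\hat x}$ is $O(R^{-1})$. The span of these two functions shows that $\rho_G\ge\rho_V-C/R$.

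Next let $|x_0-\hat x|\ge R$. If $x_0$ is slow, the supports of $f_{x_0}$ and $f_{\hat x}$ are at least $R/3$ apart, so their cross term is $O(R^{-1})$ by (12). Their span shows that $\rho_G\ge F(x_0)-C/R$. If $x_0$ is not slow, the same inequality holds because $F(x_0)=O(R^{-1})$. Taking the supremum over $x_0$ completes the proof of Theorem 1. ∎

## 5 Rate of convergence under finer factorizations

Given $u$, the variance components are independent of each other and of $\eta$. Giving each its own factor therefore changes neither algorithm. Suppose now that $\eta$ is also split into groups, which are updated in turn after $u$.

Let $H_L$ be the block lower triangular part of $H$, including the diagonal blocks, and let $B_{aug}=I-H_L^{-1}H$. Let $A$ equal $H^{1/2}B_{aug}H^{-1/2}$ on the location coordinates and zero on the variance coordinates. It is a product of orthogonal projections whose ranges have trivial intersection, so $\|A\|<1$.

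The variational means of the groups follow a Gauss–Seidel step, so the iteration becomes $x\mapsto M(x)+A\{x-M(x)\}$. Its rate $\rho_V^A$ at $\hat x$ is the spectral radius of
$$J=A+(I-A)B(\hat x).$$
In the Gibbs sampler, the sweep sends the location part of $x-T(u)$ to its image under $A$ plus normal noise with covariance $I-AA^T$. The variance part is redrawn. This chain is in general not reversible. Let $\rho_G^A$ be its spectral radius on the mean-zero functions in $L^2(\pi)$.

**Theorem 2.** *Fix $d$ and $\zeta\in(0,1)$. There is a constant $C_1=C_1(d,\zeta)$ with the following property. Take any sequence of targets (2), partitions of $\eta$ and radii $R\le\nu^{1/6}$ such that $R\to\infty$, $\|A\|\le1-\zeta$ and $\rho_V\le1-\zeta$. Then, with $r=C_1\rho_F(R)^{\zeta/4}$,*
$$\max\{\rho_G^A,r\}-\max\{\rho_V^A,r\}\to0.$$

Thus the two rates agree in the limit if $\liminf(\rho_V^A-r)>0$, or if $r\to0$. For a fixed Gaussian target we have $r\to0$, and we recover the common rate $\rho\{B_{aug}+(I-B_{aug})B^{EM}\}$ of Tan and Nott (2014), where $B^{EM}=H^{-1/2}BH^{1/2}$.

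*Proof.* Constants may now depend on $\zeta$. It suffices to consider subsequences along which $p$ is constant and $A$, $B(\hat x)$ and $r$ converge. Denote the limits, and the limit of $J$, by a subscript $\infty$. Put the origin at $\hat x$.

Let $g_2(z,z')$ be the stationary joint density of $x-T$ before and after the sweep, and put $k_A(z,z')=g_2(z,z')/\{g(z)g(z')\}^{1/2}$. After multiplication by $\sqrt\pi$, the Markov operator has kernel
$$P_A(x,x')=\int k_A(x-T,x'-T)\{\pi(u\mid x)\pi(u\mid x')\}^{1/2}du.$$
For $A=0$ this is $P$, with $k_0=\{g(z)g(z')\}^{1/2}$.

The location part of $g_2$ is normal, with covariance eigenvalues in $[\zeta,2-\zeta]$, and the factors $g_j$ are uniformly bounded. It follows that $k_A\le Ck_0^{\zeta/2}$. The measure $\{\pi(u\mid x)\pi(u\mid x')\}^{1/2}du$ has mass at most one. Hölder's inequality and (12) therefore give
$$P_A(x,x')\le CP(x,x')^{\zeta/2}\le Ce^{-\zeta|h|/2}\big(e^{-|\delta(\bar x)|^2/8}+R^{-1}\big)^{\zeta/2}. \tag{18}$$

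Let $P_{in}$ and $P_{out}$ be the compressions of $P_A$ to $\{|x|\le2R\}$ and its complement. By (8), $|\delta(x)|\ge\zeta|x|-o(1)$ on $U(\hat x)$. If $x$ and $x'$ lie in different regions, then $|h|\ge R$ or $R\le|\bar x|\le3R$. So (18) gives
$$\|P_A-P_{in}\oplus P_{out}\|\to0.$$
If both lie in the outer region, then $|h|\ge R$ or $|\bar x|\ge R$. In the latter case $e^{-|\delta(\bar x)|^2/4}\le3^d\rho_F(R)+o(1)$, by (9) if $\bar x$ is slow and trivially otherwise. Hence $\|P_{out}\|\le r+o(1)$ for a suitable $C_1$.

For fixed $x$, (7) and (8) show that $T$ given $x$ converges in law to $N(B_\infty x,B_\infty)$. They also give $L(x)-L(0)\to-x^T(I-B_\infty)x/2$. The noise densities of the sweep are uniformly bounded and converge locally uniformly to a nondegenerate normal density.

Consequently $P_A(x,x')$ converges pointwise to the corresponding kernel $P_\infty$ of a Gaussian autoregression. This autoregression has coefficient $J_\infty$, nondegenerate noise and stationary law $N(0,(I-B_\infty)^{-1})$. On bounded sets the convergence holds in Hilbert–Schmidt norm, by bounded convergence. By (18), the part of $P_{in}$ outside a large bounded set has uniformly small norm for large $R$. Thus $P_\infty$ is compact, and $P_{in}$, extended by zero, converges to it in norm.

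On Hermite polynomials of degree $n$, the autoregression acts as the $n$th symmetric tensor power of $J_\infty^T$. So $P_\infty$ has the simple eigenvalue one, and the rest of its spectrum has radius $\rho(J_\infty)<1$ (see also Amit, 1996, and Roberts and Sahu, 1997).

If $r_\infty\ge1$ the assertion is immediate. Otherwise take $r'\in(r_\infty,1)$ that is not the modulus of an eigenvalue of $P_\infty$. Remove from $\{|\lambda|\ge r'\}$ small discs about the finitely many eigenvalues of $P_\infty$ in this set. On what remains, the resolvents of $P_{in}\oplus P_{out}$ are eventually uniformly bounded, and hence so are those of $P_A$.

Comparing Riesz projections shows that $P_A$ and $P_\infty$ eventually have the same number of eigenvalues in each disc, counted with multiplicity. The single eigenvalue near one belongs to $\sqrt\pi$. Therefore $\max\{\rho_G^A,r'\}\to\max\{\rho(J_\infty),r'\}$. Since $\rho_V^A\to\rho(J_\infty)$, letting $r'\downarrow r_\infty$ finishes the proof. ∎

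## 6 Example

We evaluate both terms of Theorem 1 for the model $y=X\beta+Za+\epsilon$, where $a\sim N(0,\tau_1I_n)$, $\epsilon\sim N(0,\tau_2I_N)$ and $u=(\beta,a)$. The priors $\beta\sim N(0,\Sigma_\beta)$ and $\tau_k\sim IG(\alpha_k,\lambda_k)$ are fixed and proper. The data come from the model with fixed $\beta^*$ and $\tau_1^*,\tau_2^*>0$.

The matrix $X$ has a fixed number of columns and is otherwise arbitrary. As $N\to\infty$, suppose that $n/N\to c\in(0,1)$ and that the eigenvalues of $Z^TZ$ stay in a compact subset of $(0,\infty)$. Suppose also that the empirical distribution of the eigenvalues of $ZZ^T$ converges to a law $\mu$ with mean $\mu_1$ and variance $\mu_2$. Note that $\mu_2>0$, since $\mu$ has an atom of mass $1-c$ at zero. These conditions allow unequal group sizes and random slopes. Define
$$\mathcal I=\int\psi(s)\psi(s)^Td\mu(s),\qquad \psi(s)=\frac{(c^{-1/2}\tau_1^*s,\ \tau_2^*)^T}{\tau_1^*s+\tau_2^*},\qquad \Lambda=\frac{\tau_1^*\mu_2}{c(\tau_2^*+\tau_1^*\mu_1)^2}.$$

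**Corollary.** *In probability,*
$$\rho_V\to\rho_*=1-\lambda_{\min}(\mathcal I),\qquad \rho_G\to\max\{\rho_*,e^{-\lambda_1\Lambda}\}<1.$$
*The limits agree if and only if $\lambda_1\ge\Lambda^{-1}\log(1/\rho_*)$.*

*Proof.* Take $R=\nu^{1/6}$, and let constants depend on the fixed quantities above. Put $V_0=\tau_1ZZ^T+\tau_2I$, $V=V_0+X\Sigma_\beta X^T$ and $\ell_N(\tau)=-(\log|V|+y^TV^{-1}y)/(2N)$. With $\partial_k$ denoting differentiation in $\tau_k$,
$$\delta_k=\nu_k^{-1/2}\{N\tau_k\partial_k\ell_N+\lambda_k/\tau_k-\alpha_k\}, \tag{19}$$
$$(\nabla^2L)_{jk}=(\nu_j\nu_k)^{-1/2}\{N\tau_j\tau_k\partial_j\partial_k\ell_N+1_{\{j=k\}}(N\tau_k\partial_k\ell_N-\lambda_k/\tau_k)\}. \tag{20}$$
Write $v=\tau_1s+\tau_2$, $v^*=\tau_1^*s+\tau_2^*$ and $\ell(\tau)=-\frac12\int(\log v+v^*/v)\,d\mu$.

*Convergence of derivatives.* The matrix $V^{-1}-V_0^{-1}$ has bounded rank and norm at most $1/\tau_2$. Also $|V^{-1}X\beta^*|^2\le\beta^{*T}\Sigma_\beta^{-1}\beta^*/\tau_2$, and $e=y-X\beta^*$ is centred normal with covariance of bounded norm. Chebyshev's inequality for quadratic forms gives $\nabla\ell_N\to\nabla\ell$ in probability at each point of $\Theta=[0,\infty)\times(0,\infty)$.

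On compact subsets of $\Theta$, the derivatives of $\ell_N$ of orders one to three are bounded by $C(1+|e|^2/N)$. So the first and second derivatives converge uniformly on compact subsets, in probability.

Let $\mathrm{RSS}$ be the residual sum of squares of $y$ on $(X,Z)$, and $\mathrm{RSS}'$ that of $e$ on $Z$. Divided by $N$, both converge to $(1-c)\tau_2^*$, and $|e|^2/N$ also converges. Passing to subsequences, we may assume that all these convergences are almost sure.

*Points with bounded score.* Take a sequence of points at which $\delta$ is bounded, so that $m_k\to1$. We show that $\tau$ stays in a compact subset of $\Theta$. First, $2\nu_2m_2\ge\mathrm{RSS}/\tau_2$ bounds $\tau_2$ below.

The conditional mean of $(\beta,a)$ minimizes $\beta^T\Sigma_\beta^{-1}\beta+|a|^2/\tau_1+|y-X\beta-Za|^2/\tau_2$. Compare it with $(\beta^*,0)$, and note that the conditional covariance of $\epsilon/\sqrt{\tau_2}$ is at most $I$ and has rank at most $n+C$. This gives $2\nu_2m_2\le n+C+CN/\tau_2$. As $c<1$, $\tau_2$ is bounded above.

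Comparing instead with $(\beta^*,(Z^TZ)^{-1}Z^Te)$ gives
$$|E(a\mid\tau,y)|^2/\tau_1\le C+CN/\tau_1+(\mathrm{RSS}'-\mathrm{RSS})/\tau_2.$$
The conditional covariance of $a$ is at most $\tau_2(Z^TZ)^{-1}$ plus a matrix of bounded rank and norm at most $\tau_1$, as is seen by conditioning on $\beta$. Hence $m_1\le C/\tau_1+o(1)$, and $\tau_1$ is bounded above.

Let $\tau^\circ$ be a limit point of the sequence. By (19), $\partial_2\ell(\tau^\circ)=0$. There are two cases.

If $\tau_1^\circ>0$, then $\nabla\ell(\tau^\circ)=0$. The identity $(\tau^*-\tau)^T\nabla\ell(\tau)=\frac12\int(v^*/v-1)^2d\mu$ forces $\tau^\circ=\tau^*$. By (20), $\nabla^2L\to-\mathcal I$, which is negative definite.

If $\tau_1^\circ=0$, then $\tau_2^\circ=\tau_2^*+\tau_1^*\mu_1$ and $\partial_1\ell(\tau^\circ)=c\Lambda/2>0$. The terms $N\tau_1\partial_1\ell_N$ and $\lambda_1/\tau_1$ in (19) are positive, so each is $O(\sqrt N)$. Then (20) gives $\nabla^2L\to\operatorname{diag}(0,-1)$, so $D\to1$. Since $\nu_1\sim cN/2$, the arithmetic–geometric mean inequality gives
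$$\liminf\delta_1^2\ge4\lambda_1\Lambda. \tag{21}$$

*The two rates.* Since $\delta(\hat x)=0$, (21) places $\hat x$ in the first case, and $\rho_V\to\rho_*$. By (20), $L$ is uniformly strongly concave in $x$ for $\tau$ in a fixed neighbourhood of $\tau^*$. Every sequence in the first case therefore stays within bounded distance of $\hat x$.

A sequence with $|x-\hat x|\ge R$ and bounded $\delta$ must then be in the second case, where $F=e^{-|\delta|^2/4}+o(1)$. If $|\delta|\to\infty$, then $F\to0$. By (21), $\limsup\rho_F(R)\le e^{-\lambda_1\Lambda}$.

For the reverse inequality, take $\tau_1=\{2\lambda_1/(c\Lambda N)\}^{1/2}$. As $\partial_2\ell(0,\cdot)$ changes sign at $\tau_2^*+\tau_1^*\mu_1$, we can choose $\tau_2$ tending to this value with $\delta_2=0$. Then $\delta_1^2\to4\lambda_1\Lambda$, and eventually $|x-\hat x|\ge R$. Hence $\rho_F(R)\to e^{-\lambda_1\Lambda}$, and Theorem 1 gives the result. ∎

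For random intercepts with four observations per group and $\tau_1^*=\tau_2^*=1$, we have $c=1/4$, $\mu_1=1$ and $\mu_2=3$. The eigenvalues of $\mathcal I$ are $0.6$ and $0.8$, so
$$\rho_V\to0.4,\qquad \rho_G\to\max\{0.4,e^{-3\lambda_1}\}.$$
The limits agree exactly when $\lambda_1\ge\frac13\log2.5\approx0.305$. Under the $IG(0.01,0.01)$ prior used by Tan and Nott (2014), the Gibbs rate tends to $e^{-0.03}\approx0.970$. This value comes from the region where $\tau_1$ is of order $N^{-1/2}$, which contains no fixed point of the variational algorithm.

## 7 Conclusion

With unknown variance components, the variational algorithm still determines the rate of the two-block Gibbs sampler, up to a uniformly small error. Its rate at the optimum has to be supplemented by its progress elsewhere, and the prior can govern this second term however large the sample is. The Gibbs rate considered here is a worst case over starting distributions, so it is compatible with the faster mixing known from warm starts.

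We do not claim that the exponent $1/6$ is optimal, and for several location blocks we have given only a sufficient condition for equal rates. The class (2) keeps the missing data in one block and requires the conditional covariance of $\eta$ to be known. Mixtures of LMMs, and centred schemes in which this covariance depends on an unknown variance, are not covered.

## References

Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Annals of Statistics*, 24, 122–140.

Arnese, M. and Lacker, D. (2024). Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Annals of Statistics*, 52. arXiv:2304.06993.

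Bhattacharya, A., Pati, D. and Yang, Y. (2023). On the convergence of coordinate ascent variational inference. arXiv:2306.01122.

Caprio, R., Corenflos, A. and Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

Davis, B. and Hobert, J.P. (2021). On the convergence complexity of Gibbs samplers for a family of simple Bayesian random effects models. *Methodology and Computing in Applied Probability*, 23. arXiv:2004.14330.

Gelman, A., van Dyk, D.A., Huang, Z. and Boscardin, W.J. (2008). Using redundant parameterizations to fit hierarchical models. *Journal of Computational and Graphical Statistics*, 17, 95–122.

Jin, Z. and Hobert, J.P. (2022). Dimension free convergence rates for Gibbs samplers for Bayesian linear mixed models. *Stochastic Processes and their Applications*, 148. arXiv:2103.06324.

Lavenant, H. and Zanella, G. (2024). Convergence rate of random scan coordinate ascent variational inference under log-concavity. arXiv:2406.07292.

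Liu, J.S., Wong, W.H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81, 27–40.

Ormerod, J.T. and Wand, M.P. (2010). Explaining variational approximations. *The American Statistician*, 64, 140–153.

Power, S. (2026). Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408.

Qin, Q. and Hobert, J.P. (2022). Wasserstein-based methods for convergence complexity analysis of MCMC with applications. *Annals of Applied Probability*, 32. arXiv:1810.08826.

Roberts, G.O. and Sahu, S.K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *Journal of the Royal Statistical Society: Series B*, 59, 291–317.

Román, J.C. and Hobert, J.P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. *Annals of Statistics*, 40. arXiv:1111.3210.

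Sahu, S.K. and Roberts, G.O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statistics and Computing*, 9, 55–64.

Simon, B. (1983). Semiclassical analysis of low lying eigenvalues. I. Non-degenerate minima: asymptotic expansions. *Annales de l'Institut Henri Poincaré A*, 38, 295–308.

Tan, S.L. and Nott, D.J. (2014). Variational approximation for mixtures of linear mixed models. *Journal of Computational and Graphical Statistics*, 23, 564–585. arXiv:1112.4675.

Yang, J. and Rosenthal, J.S. (2023). Complexity results for MCMC derived from quantitative bounds. *Annals of Applied Probability*, 33.
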